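\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\TA}{\mathcal{T}_{\mathcal{A}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Reconstruction Threshold for Learning \\ Pontryagin Classes with Autoencoder Atlases}
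\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Jacobians of the transition maps of a compatible autoencoder atlas define a vector bundle over the data manifold. We determine, up to an absolute constant, how small the reconstruction error must be to force this bundle to have the correct rational Pontryagin classes. For closed manifolds of dimension $d$ and reach $\tau$ the threshold has order $\tau/d$: an error below $\tau/(4d+8)$ always suffices, and an error $C\tau/d$ does not. A stable characteristic class has a threshold independent of the dimension if and only if it is a fibre homotopy invariant. The underlying result is a quantitative form of Novikov's theorem on the topological invariance of rational Pontryagin classes, with the optimal dependence on the dimension. It also shows that the constant in Ferry's theorem on maps with small fibres is $O(1/d)$ for $S^4\times S^{d-4}$. The lower bound comes from a new proof of Novikov's theorem that uses a Clifford operator on the vertices of a cube. The upper bound comes from submersions of the unit $n$-ball to a compact Lie group that expand by a factor of order $n$.
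\end{abstract}

\section{Introduction}\label{sec:intro}

An autoencoder atlas covers a data manifold $M\subset\R^N$ by open sets $U_i$ and trains an encoder $E_i$ and a decoder $D_i$ on each of them. Paluzo-Hidalgo and Ike \cite{PI} showed that, when reconstruction is exact, the Jacobians of the transition maps $T_{ji}=E_j\circ D_i$ define a bundle $\TA$ isomorphic to $TM$. They proved that its first Stiefel--Whitney class survives small errors, and they left the higher characteristic classes open.

Their stability theorems assume that the derivative of $D_i\circ E_i$ along $M$ is close to the identity, or that the atlas is $C^1$-close to an exact one. The reconstruction loss measures neither. In their experiment on $\R P^2$ the correct answer appeared although these hypotheses could not be verified. This raises a basic question about the method: which characteristic classes are forced by a small reconstruction error, and how small must the error be?

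\subsection*{From reconstruction error to small fibres}

We call an atlas \emph{compatible} if its charts overlap by a few times the reconstruction error $\eps$ and $T_{ji}\circ E_i=E_j$ on the overlaps (Definition~\ref{def:atlas}). No bound on any derivative is assumed. The natural unit for $\eps$ is the reach $\tau=\tau(M)$. Once $\eps\le\tau/6$, the bundle $\TA$ is defined and its Stiefel--Whitney classes are correct, in every dimension. Pontryagin classes behave differently.

\begin{theorem}[The threshold for Pontryagin classes]\label{thm:main}
There is an absolute constant $C$ for which the following hold.
\begin{enumerate}[label=(\alph*)]
\item Let $\A$ be a compatible $\eps$-atlas on a closed $d$-manifold $M\subset\R^N$ of reach $\tau$. If
\[
\eps<\frac{\tau}{4d+8},
\]
then $p_k(\TA)=p_k(TM)$ in $H^{4k}(M;\Q)$ for all $k$.
\item For every sufficiently large $d$, the stably parallelisable manifold $S^4\times S^{d-4}\subset\R^{2d+1}$, which has reach $1$, carries a compatible $\eps$-atlas with
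\[
\eps\le \frac Cd\qquad\text{and}\qquad \langle p_1(\TA),[S^4]\rangle=48 .
\]
\end{enumerate}
\end{theorem}

The latent spaces of a compatible atlas glue to a manifold $W$, and the encoders glue to a map $M\to W$ whose fibres have diameter at most $2\eps$. We deduce Theorem~\ref{thm:main} from the following statement about such maps.

\begin{theorem}[Quantitative Novikov theorem]\label{thm:novikov}
Let $M\subset\R^N$ be a closed $d$-manifold of reach $\tau$.
\begin{enumerate}[label=(\alph*)]
\item If $f\colon M\to W$ is a continuous map to a smooth $d$-manifold and every fibre of $f$ has diameter less than $\tau/(2d+4)$, then $f^*p_k(TW)=p_k(TM)$ rationally for all $k$.
\item For all large $d$, this conclusion fails for some map on $M=S^4\times S^{d-4}$ whose fibres have diameter less than $C/d$, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

\subsection*{Contributions}

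\begin{enumerate}
\item \textbf{The latent manifold} (Section~\ref{sec:atlas}). We translate between compatible atlases and maps with small fibres. The dimension-free result for Stiefel--Whitney classes then follows from classical topology.

\item \textbf{Stability at error of order $\tau/d$} (Section~\ref{sec:stability}). We prove part (a) of both theorems. The key step is a signature theorem over a ball of finite radius (Theorem~\ref{thm:signature}), whose proof uses no torus trick, no surgery and no induction on the dimension. It also gives a criterion for atlases that are not exactly compatible.

\item \textbf{Failure at error of order $\tau/d$} (Section~\ref{sec:sharp}). We prove part (b) of both theorems. More generally, any fibre homotopy trivial bundle can be added to the learned bundle at an error of order $1/d$. This identifies the stable characteristic classes that have a dimension-free threshold (Corollary~\ref{cor:dichotomy}).
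\end{enumerate}

\subsection*{Related work}

Three bodies of work are relevant.

\emph{Atlases and bundles learned from data.}
Multi-chart autoencoders were introduced by Schonsheck, Chen and Lai \cite{SCL}; see \cite{CNDB} for a recent variant. Hill and Ye \cite{HY} control tangent spaces by adding a penalty to the loss. Scoccola and Perea \cite{SP} and Tinarrage \cite{Ti} compute characteristic classes from data that already approximate a given bundle. The closest work is \cite{PI}, from which we take the bundle $\TA$ and the compatibility error.

\emph{Topological invariance and controlled topology.}
Novikov \cite{No} proved that homeomorphisms preserve rational Pontryagin classes. Other proofs are due to Gromov \cite{Gr96}, Ranicki and Yamasaki \cite{RY}, and Ranicki and Weiss \cite{RW}. The last of these also uses sheaves and avoids the torus trick, by proving excision in algebraic $L$-theory. Ferry \cite{Fe}, building on \cite{CF}, showed that for each closed manifold $M$ of dimension at least five there is $\delta>0$ such that maps from $M$ to connected manifolds of the same dimension with fibres smaller than $\delta$ are homotopic to homeomorphisms. The existence of some threshold for each $M$ is therefore known. We know of no earlier result that gives its order in $d$, or that shows it must depend on $d$ at fixed reach. The stability theorems of controlled $L$-theory \cite{PY} provide constants that depend on the control space. In a related problem in Lipschitz $K$-theory, where the constants have been tracked, induction over skeleta gives bounds exponential in the dimension \cite[Theorem~3.7]{WXYZ}.

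\emph{Sources of the methods.}
Novikov and Gromov \cite{No,Gr96} recover the signature of a hypersurface from a degenerate cup product form on a neighbourhood. Our lower bound extends this idea to arbitrary codimension. The complexes of Appendix~\ref{app:aux} are a version of the constructible sheaves attached in \cite{FLTZ} to Klyachko's filtered vector spaces \cite{Kl}, and their continuation maps are modelled on the interleavings of Kashiwara and Schapira \cite{KS18}. The size of our cube parallels Gromov's cube inequality for scalar curvature \cite{Gr19}. Gaining control by pulling back along an expanding map is a classical device for tori and flat manifolds \cite{FH}. Our upper bound uses it with submersions in place of covering maps.

\subsection*{Organisation}

Section~\ref{sec:background} fixes notation and lists the results we quote. Section~\ref{sec:atlas} constructs the latent manifold. Sections~\ref{sec:stability} and~\ref{sec:sharp} prove the lower and upper bounds for the threshold, and Section~\ref{sec:conclusions} states what remains open. The full proof of the signature theorem is in Appendix~\ref{app}.

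\section{Background}\label{sec:background}

Throughout, $M\subset\R^N$ is a closed connected smooth $d$-manifold of reach $\tau$, and distances on $M$ are measured in $\R^N$. Open and closed Euclidean balls are written $B(x,r)$ and $\bar B(x,r)$, and we omit the centre when it is the origin.

\subsection{Maps with small fibres}

A continuous map from a compact metric space to a manifold is a \emph{$\delta$-map} if all its fibres have diameter less than $\delta$. This condition is open in the uniform topology, because the pairs of points at distance at least $\delta$ form a compact set. In particular it survives smooth approximation.

\begin{lemma}[Existence of a decoder]\label{lem:decoder}
Let $K$ be compact, $X$ a smooth manifold, and $F\colon K\to X$ and $v\colon K\to\R^n$ continuous. Suppose that $F(a)=F(b)$ implies $|v(a)-v(b)|<\delta$. Then there is a smooth map $P\colon X\to\R^n$ with $|P\circ F-v|<\delta$.
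\end{lemma}

\begin{proof}
The open sets $O_y=X\setminus F(\{a:|v(a)-y|\ge\delta\})$, for $y\in\R^n$, cover $X$. Take a subordinate locally finite smooth partition of unity $\rho_y$ and put $P=\sum_y\rho_y\,y$. The estimate holds because balls are convex.
\end{proof}

\begin{lemma}[Local graphs]\label{lem:graph}
There is a smooth map $(x,v)\mapsto e_x(v)\in M$, defined for $v\in T_xM$ with $|v|<\tau$, such that
\[
|e_x(v)-e_x(v')|\ge|v-v'|\qquad\text{and}\qquad |e_x(v)-x|\le\tau\arcsin(|v|/\tau).
\]
\end{lemma}

\begin{proof}
Lift the segment $[0,v]$ to a curve in $M$ starting at $x$, through the map that sends $y\in M$ to the orthogonal projection of $y-x$ on $T_xM$. The second fundamental form has norm at most $1/\tau$ \cite[Proposition~6.1]{NSW}. Hence, after arc length $\ell$, every tangent vector of $M$ makes an angle at most $\ell/\tau$ with $T_xM$. While $\ell<\pi\tau/2$, the projection is therefore a local diffeomorphism and the projected curve has speed at least $\cos(\ell/\tau)$. So the lift exists and has length at most $\tau\arcsin(|v|/\tau)$. Let $e_x(v)$ be its endpoint. It depends smoothly on $(x,v)$, and the first inequality holds because the projection is $1$-Lipschitz.
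\end{proof}

\subsection{Signatures and characteristic classes}

We write $\sig$ for the signature and $L$ for the total Hirzebruch class. The class $L$ is multiplicative, it determines the rational Pontryagin classes, and $\sig(Z)=\langle L(TZ),[Z]\rangle$ for every closed oriented smooth $Z$ \cite{MS}. Rational homology is spanned by images of fundamental classes of such manifolds \cite{Th}. A homotopy equivalence of closed manifolds preserves the stable fibre homotopy type of the tangent sphere bundle \cite{At}, and hence the Stiefel--Whitney classes. Finally, a generator of $\pi_4(BO)\cong\Z$ has $p_1=\pm2$, and the third stable stem has order $24$. So there is a vector bundle $\xi_0$ over $S^4$ with $\langle p_1(\xi_0),[S^4]\rangle=48$ whose sphere bundle is fibre homotopy trivial.

\subsection{Sheaves}\label{sec:sheaves}

We use the derived category of sheaves of real vector spaces, with its standard dg enhancement so that cones are functorial. A vector space also denotes the corresponding constant sheaf, and $\D$ is Verdier duality. Besides base change, the K\"unneth formula and the duality theorem \cite[Chapters~II--III]{KS}, we need two facts.
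\begin{enumerate}[label=(S\arabic*)]
\item Let $X$ be an oriented manifold, and let $P\colon X\to\R^n$ be transverse to a Whitney stratification for which $\mathcal E$ is constructible. Then the natural map $P^{-1}\D\mathcal E[\dim X-n]\to\D P^{-1}\mathcal E$ is an isomorphism \cite[Proposition~5.4.13 and \S8.4]{KS}.
\item Let $F\colon X_0\to X$ be a proper map of degree one between oriented manifolds. Then $F^*\colon H^*(X;\mathcal E)\to H^*(X_0;F^{-1}\mathcal E)$ is injective for every bounded complex $\mathcal E$. Indeed, the trace splits $\R\to RF_*\R$, and $RF_*F^{-1}\mathcal E\cong\mathcal E\otimes RF_*\R$.
\end{enumerate}

\section{Compatible atlases and their latent manifolds}\label{sec:atlas}

\subsection{The learned bundle}

For an open set $U\subset M$, let $U^{-s}=\{x\in M:M\cap\bar B(x,s)\subset U\}$. This set is open.

\begin{definition}[Compatible atlas]\label{def:atlas}
Let $\eps>0$. An \emph{$\eps$-atlas} $\A$ on $M$ is a finite open cover $\{U_i\}$ together with smooth maps $E_i\colon\R^N\to\R^d$ and $D_i\colon\R^d\to\R^N$ such that $|D_i(E_i(x))-x|\le\eps$ for $x\in U_i$. Put $T_{ji}=E_j\circ D_i$ and $g_{ji}(x)=d(T_{ji})_{E_i(x)}$. The atlas is \emph{compatible} if
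\begin{enumerate}[label=(\arabic*)]
\item $T_{ji}(E_i(x))=E_j(x)$ for all $i,j$ and all $x\in U_i\cap U_j$;
\item the sets $V_i=U_i^{-4\eps}$ cover $M$.
\end{enumerate}
\end{definition}

Condition (1) says that the pairwise compatibility error reported in \cite{PI} is zero, and it implies that the cocycle loss is zero. A condition such as (2) is needed because, on charts of diameter less than $\eps$, even constant maps reconstruct with error $\eps$.

\begin{proposition}[Latent manifold]\label{prop:latent}
Let $\A$ be a compatible $\eps$-atlas with $\eps\le\tau/6$. There are a closed smooth $d$-manifold $W$ and a continuous surjection $f\colon M\to W$, with fibres of diameter at most $2\eps$, such that the maps $g_{ji}|_{V_i\cap V_j}$ are transition functions of $f^*TW$.
\end{proposition}

\begin{proof}
Write $x\sim y$ if some $U_i$ contains both points and $E_i(x)=E_i(y)$. In that case $|x-y|\le2\eps$, and by (1) we have $E_j(x)=E_j(y)$ for every $U_j$ that contains both points. If $x\sim y\sim z$, choose $i$ with $y\in V_i$. Then $x,y,z\in U_i$, so $x\sim z$. In the same way, a convergent sequence of related pairs eventually lies, together with its limit, in a single $U_i$. Thus $\sim$ is a closed equivalence relation and $W=M/{\sim}$ is compact and metrisable. Let $f$ be the quotient map.

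The classes contained in $U_i$ form an open set $W_i\supset f(V_i)$, on which $E_i$ induces a continuous injection $\phi_i\colon W_i\to\R^d$. We claim that $\phi_i$ is a local homeomorphism at $f(x)$ for each $x\in V_i$. The argument is Borsuk's \cite{Bo}. By Lemma~\ref{lem:graph}, the compact set $K=e_x(\bar B(3\eps))$ lies in $U_i$, and the fibres of $\theta=E_i\circ e_x$ on $\bar B(3\eps)$ have diameter at most $2\eps$. So $\theta(v)-\theta(-tv)\ne0$ for $|v|=3\eps$ and $0\le t\le1$. At $t=1$ this is an odd map. Hence $\theta$ has odd degree about $\theta(0)$, and $E_i(K)$ is a neighbourhood of $E_i(x)$.

Now let $K'\subset W_i$ be a compact neighbourhood of $f(x)$. The compact set $E_i(K\setminus f^{-1}(\operatorname{int}K'))$ misses $E_i(x)$, so $\phi_i(K')$ is a neighbourhood of $E_i(x)$. Since $\phi_i|_{K'}$ is an embedding, the claim follows.

Shrink $W_i$ around $f(V_i)$ so that $\phi_i$ is an open embedding. By (1), $\phi_j=T_{ji}\circ\phi_i$ on $W_i\cap W_j$. The $\phi_i$ therefore form a smooth atlas on $W$ with coordinate changes $T_{ji}$.
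\end{proof}

As in \cite{PI}, we write $\TA$ for the bundle with transition functions $g_{ji}$. Thus $\TA\cong f^*TW$.

\begin{corollary}[Dimension-free invariants]\label{cor:spherical}
In Proposition~\ref{prop:latent} the map $f$ is a homotopy equivalence. Hence the sphere bundles of $\TA$ and $TM$ are stably fibre homotopy equivalent, and $w(\TA)=w(TM)$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:decoder} gives $P\colon W\to\R^N$ with $|P(f(x))-x|<\tau$. Composing with the nearest point projection gives $g\colon W\to M$ with $gf\simeq\Id$. The rest is classical (compare \cite{BG}). Both maps have degree one mod $2$, so they induce inverse isomorphisms on mod $2$ cohomology. By Wu's formula they preserve $w_1$, so their degrees with twisted integer coefficients are defined and equal $\pm1$. Consequently $f$ is onto on $\pi_1$ and on homology with any local coefficients. It is injective on these groups because $gf\simeq\Id$. Now apply Whitehead's theorem.
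\end{proof}

\subsection{Realising a map by an atlas}

\begin{proposition}[Realisation]\label{prop:realise}
Let $N\ge2d+1$ and $\delta\le\tau/6$. Let $f\colon M\to W$ be a smooth $\delta$-map to a closed smooth $d$-manifold, such that each set $f(M\cap\bar B(x,4\delta))$, $x\in M$, lies in a coordinate chart of $W$. Then $M$ has a compatible $\delta$-atlas with $\TA\cong f^*TW$ in which $E_i\circ D_i=\Id$ near $E_i(U_i)$.
\end{proposition}

\begin{proof}
By compactness there are finitely many charts $\phi_i$ of $W$, and relatively compact open subsets $W_i$ of their domains, such that the sets $U_i=f^{-1}(W_i)$ satisfy (2). After cutting off away from $\overline{W_i}$, we may regard $\phi_i$ as a smooth map on all of $W$. Lemma~\ref{lem:decoder} gives a smooth $P\colon W\to\R^N$ with $|P(f(x))-x|<\delta$. By general position we may take $P$ to be an embedding with image disjoint from $M$.

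Let $E_i$ be a smooth map on $\R^N$ equal to $\phi_if$ on $M$ and to $\phi_iP^{-1}$ on $P(W)$. Let $D_i$ be a smooth map on $\R^d$ equal to $P\circ(\phi_i|_{W_i})^{-1}$ on $\phi_i(W_i)$. Then $D_iE_i=Pf$ on $U_i$, and $T_{ji}\phi_i=\phi_j$ on $W_i$. All the assertions follow from these two identities.
\end{proof}

\section{Stability of Pontryagin classes under approximate reconstruction}\label{sec:stability}

\subsection{The local signature theorem}

\begin{theorem}[Signature over a ball]\label{thm:signature}
Let $Z$ be a closed connected oriented smooth $4k$-manifold, let $X$ be a smooth manifold of dimension $4k+n$ without boundary, where $n\ge2$, and let $q\colon X\to Z$ be smooth. Let $\bar B(r)\subset\R^n$, and let
\[
F\colon Z\times\bar B(r)\to X
\]
be a smooth map with $q(F(z,v))=z$ such that each $F(z,\cdot)$ is a $\delta$-map. Put $F_0=F(\cdot,0)$. If $r>(n+4)\delta$, then
\[
\langle F_0^*L(TX),[Z]\rangle=\sig(Z).
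\]
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:proof})]
Choose a decoder $P\colon X\to\R^n$. The left side is the signature of a regular fibre of $P$. Take the fibres over the $2^n$ vertices of a cube of side $2\delta\sqrt n$, and index the vertices by the standard basis of $\Lambda^*\R^n$. A Clifford operator gives a second orthonormal basis indexed by the same vertices. Comparing the two bases produces a degenerate form whose signature is the total signature of these fibres.

Every unit vector has a coordinate of size at least $1/\sqrt n$. Together with the Clifford relations, this shows that the form can absorb a displacement of $P$ by $2\delta$. Its rank is therefore at most that of $2^n$ copies of the intersection form of $Z$. Since it contains these copies, it has their signature. The circumradius of the cube is $n\delta$, which explains the hypothesis on $r$.
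\end{proof}

\subsection{Agreement with the true Pontryagin classes}

\begin{theorem}[Fibrewise maps with small fibres]\label{thm:bundle}
Let $\zeta$ be a Euclidean vector bundle of rank $d$ over a smooth $d$-manifold $Y$, and let $\mathcal W\to Y$ be a smooth fibre bundle whose fibres are $d$-manifolds without boundary. Let $\Psi$ be a continuous fibre-preserving map from the closed $r$-ball bundle of $\zeta$ to $\mathcal W$ that is a $\delta$-map on each ball. Let $\zeta'$ be the pull-back of the vertical tangent bundle of $\mathcal W$ by the restriction of $\Psi$ to the zero section. If $r>(2d+4)\delta$, then $\zeta$ and $\zeta'$ have the same rational Pontryagin classes.
\end{theorem}

\begin{proof}
Suppose not. Then $L(\zeta')L(\zeta)^{-1}=1+\ell+\text{(higher terms)}$ with $0\ne\ell\in H^{4k}(Y;\Q)$ and $4\le4k\le d$. Choose a closed connected oriented $4k$-manifold $Z$ and a smooth map $a\colon Z\to Y$ with $\langle a^*\ell,[Z]\rangle\neq0$. Put $n=d+4k\le2d$. There are a Euclidean bundle $\zeta^\perp$ over $Z$ and an isometry $a^*\zeta\oplus\zeta^\perp\cong Z\times\R^n$.

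Let $X$ be the fibre product of $a^*\mathcal W$ and $\zeta^\perp$ over $Z$. The map $(v,w)\mapsto(\Psi(v),w)$ from $Z\times\bar B(r)$ to $X$ lies over $Z$ and is a $\delta$-map on each ball. So is a close smooth fibre-preserving approximation $F$. We have $F_0^*TX\cong TZ\oplus a^*\zeta'\oplus\zeta^\perp$, and therefore
\[
\langle F_0^*L(TX),[Z]\rangle=\langle L(TZ)(1+a^*\ell),[Z]\rangle=\sig(Z)+\langle a^*\ell,[Z]\rangle .
\]
This contradicts Theorem~\ref{thm:signature}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:novikov}(a) and~\ref{thm:main}(a)]
By compactness, $f$ is a $\delta$-map for some $\delta<\tau/(2d+4)$. Choose $r$ with $(2d+4)\delta<r<\tau$. Apply Theorem~\ref{thm:bundle} with $\zeta=TM$, $\mathcal W=M\times W$ and $\Psi_x=f\circ e_x$, which is a $\delta$-map by Lemma~\ref{lem:graph}. Here $\zeta'=f^*TW$, so Theorem~\ref{thm:novikov}(a) follows. Theorem~\ref{thm:main}(a) then follows from Proposition~\ref{prop:latent}.
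\end{proof}

\subsection{Atlases that are not exactly compatible}

Compatibility can be replaced by inequalities which say that different charts roughly agree on the directions of secants. The next statement applies to any candidate bundle, for instance one obtained by rounding the Jacobians to a true cocycle.

\begin{corollary}[Secant criterion]\label{cor:secant}
Let $E_i\colon M\to\R^d$ be continuous, let $0<r<\tau$, and let $\zeta'$ be a bundle over $M$ with trivialisations $\chi_i(x)\colon\R^d\to\zeta'_x$ over open sets $V_i$ that cover $M$. Suppose that, whenever $x\in M$ and $y,y'\in M\cap\bar B(x,2r)$ satisfy $|y-y'|\ge r/(2d+5)$, the convex hull of
\[
\bigl\{\chi_i(x)\bigl(E_i(y)-E_i(y')\bigr):x\in V_i\bigr\}
\]
does not contain $0$. Then $\zeta'$ and $TM$ have the same rational Pontryagin classes.
\end{corollary}

\begin{proof}
Take a partition of unity $\rho_i$ subordinate to $\{V_i\}$, and put $\Psi_x(v)=\sum_i\rho_i(x)\chi_i(x)E_i(e_x(v))$. By Lemma~\ref{lem:graph} this is an $r/(2d+5)$-map on the ball $|v|\le r$. Apply Theorem~\ref{thm:bundle} with $\mathcal W$ the total space of $\zeta'$, given a smooth structure.
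\end{proof}

\section{Topological constraints on the reconstruction error}\label{sec:sharp}

We now construct maps with small fibres that change Pontryagin classes. We start from a fixed fibre homotopy equivalence, whose reconstruction error has order one, and store that error in $n$ extra coordinates. Each extra coordinate moves by $O(n^{-3/2})$, so the total displacement is $O(1/n)$.

\subsection{Expanding submersions of the unit ball}

\begin{lemma}[Expansion of order $n$]\label{lem:expand}
Let $G=SO(l+1)$ with $l\ge1$, and give its Lie algebra $\mathfrak g$ an $\mathrm{Ad}$-invariant Euclidean norm. There is a constant $C_G$ with the following property. For every $n\ge\dim G$ there are a smooth map $\gamma\colon\R^n\to G$ and smooth vector fields $Y_\omega$ on $\R^n$, linear in $\omega\in\mathfrak g$ and supported in $\bar B(\sqrt2)$, such that
\[
|Y_\omega|\le\frac{C_G|\omega|}{n}\ \text{ on }\R^n,\qquad d\gamma(Y_\omega)=\gamma\,\omega\ \text{ on }\bar B(1).
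\]
\end{lemma}

\begin{proof}
Let $b=\dim G$ and $m=\lfloor n/b\rfloor\ge n/(2b)$. Fix a smooth map $\sigma\colon\R^b\to G$ whose differential is invertible on $\bar B(3)$, for example a rescaled exponential map. Put $J_u=\sigma(u)^{-1}d\sigma_u\colon\R^b\to\mathfrak g$, and let $C_0$ bound $\|J_u^{-1}\|$ on $\bar B(3)$. Fix a smooth function $\chi\colon\R^b\to[0,1]$ that equals $1$ on $\bar B(2)$ and is supported in $B(3)$.

Split the first $mb$ coordinates of $y\in\R^n$ into blocks $y_1,\dots,y_m\in\R^b$, put $u_i=\sqrt m\,y_i$, and define
\[
\gamma(y)=\sigma(u_1)\cdots\sigma(u_m).
\]
With $\gamma_i=\sigma(u_{i+1})\cdots\sigma(u_m)$, the product rule gives
\[
\gamma^{-1}d\gamma(\dot y)=\sqrt m\sum_{i=1}^m\mathrm{Ad}(\gamma_i)^{-1}J_{u_i}\dot y_i .
\]
If $|y|^2\le2$, then at most $m/2$ indices have $|u_i|>2$, so $\sum_j\chi(u_j)\ge m/2$. On this ball set
\[
\dot y_i=\frac{\chi(u_i)}{\sqrt m\,\sum_j\chi(u_j)}\,J_{u_i}^{-1}\mathrm{Ad}(\gamma_i)\,\omega,
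\]
read as zero where $\chi(u_i)=0$, and set the remaining coordinates of $\dot y$ to zero. Then $\gamma^{-1}d\gamma(\dot y)=\omega$ and $|\dot y_i|\le2C_0m^{-3/2}|\omega|$. Hence $|\dot y|\le2C_0|\omega|/m$. To obtain $Y_\omega$, multiply $\dot y$ by a cut-off function that equals $1$ on $\bar B(1)$ and is supported in $B(\sqrt2)$.
\end{proof}

\subsection{Maps with small fibres between sphere bundles}

\begin{theorem}[Fibres of diameter $O(1/n)$]\label{thm:construction}
Let $Z$ be a closed connected smooth manifold, and let $\xi$ be a Euclidean vector bundle of rank $l+1\ge2$ over $Z$ whose sphere bundle $S(\xi)$ is fibre homotopy trivial. There is a constant $C_\xi$ such that, for all large $n$, there is a smooth map over $Z$
\[
f\colon Z\times S^{l+n}\to W=S(\xi\oplus\R^n)
\]
whose fibres have diameter less than $C_\xi/n$ in the unit sphere $S^{l+n}$. The bundle $f^*TW$ is stably isomorphic to the pull-back of $TZ\oplus\xi$.
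\end{theorem}

\begin{proof}
The last assertion holds for every map over $Z$, because $TW\oplus\R$ is the pull-back of $TZ\oplus\xi\oplus\R^n$.

\emph{Step 1: Storing the error.}
By hypothesis there are a smooth map $k\colon Z\times S^l\to S(\xi)$ over $Z$, a smooth map $h\colon S(\xi)\to S^l$, and paths $(a_t)_{0\le t\le1}$ in $S^l$ from $a$ to $h(k(z,a))$ that depend smoothly on $(z,a,t)$. The matrices $\omega_t=\dot a_ta_t^{\top}-a_t\dot a_t^{\top}\in\mathfrak g$ satisfy $\dot a_t=\omega_ta_t$, and they are bounded independently of $(z,a,t)$.

Take $\gamma$ and $Y_\omega$ from Lemma~\ref{lem:expand}. Let $\psi_{z,a}$ be the time-one map of the time-dependent vector field $-Y_{\omega_t}$ on $\R^n$. It is the identity outside $B(\sqrt2)$, and all trajectories have length at most $\rho=C_1/n$, where $C_1$ is independent of $n$. Assume that $\rho\le1/6$. A trajectory $y_t$ that starts in $\bar B(1-\rho)$ stays in $\bar B(1)$, and there $\frac{d}{dt}(\gamma(y_t)a_t)=0$. Thus
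\begin{equation}\label{eq:conserved}
\gamma(y)\,a=\gamma(\psi_{z,a}(y))\,h(k(z,a))\qquad\text{for }|y|\le1-\rho .
\end{equation}
Define
\[
f'_z\colon S^l\times\R^n\to S(\xi_z)\times\R^n,\qquad f'_z(a,y)=\bigl(k(z,a),\psi_{z,a}(y)\bigr).
\]
The right side of \eqref{eq:conserved} depends only on $f'_z(a,y)$. So $f'_z(a,y)=f'_z(a',y')$ implies
\begin{equation}\label{eq:fibres}
|y-y'|\le2\rho,\qquad\text{and}\qquad \gamma(y)a=\gamma(y')a'\ \text{ if }|y|\le\tfrac12 .
\end{equation}

\emph{Step 2: Closing up.}
The formula $(a,y)\mapsto(a,y)/\sqrt{1+|y|^2}$ identifies $S^l\times\R^n$ with $S^{l+n}\setminus S^{n-1}$, and $S(\xi_z)\times\R^n$ with $S(\xi_z\oplus\R^n)\setminus S^{n-1}$. For large $|y|$ we have $\psi_{z,a}(y)=y$. The maps $f'_z$ therefore extend by the identity on $S^{n-1}$ to a continuous map $f'\colon Z\times S^{l+n}\to W$. Each added point is a fibre by itself.

\emph{Step 3: Reparametrising the sphere.}
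For $(v,y)\in\bar B(\frac12)\subset\R^l\times\R^n$, put
\[
\beta(v,y)=\Bigl(\gamma(y)^{-1}\bigl(v,\sqrt{1-|v|^2}\bigr),\,y\Bigr)\in S^l\times\R^n\subset S^{l+n}.
\]
This is a smooth embedding of a closed ball. Fix a pole $o\in S^{l+n}$. Define $\kappa\colon\R^{l+n}\to S^{l+n}$ by $\kappa(w)=\exp_o(2\pi w)$ for $|w|\le\frac12$, and $\kappa(w)=-o$ otherwise. It is $2\pi$-Lipschitz. Let $\Theta_0\colon S^{l+n}\to S^{l+n}$ equal $\kappa\circ\beta^{-1}$ on the image of $\beta$, and $-o$ elsewhere.

Consider two points in one fibre of $f'_z$. If neither lies in the image of $\beta$, then $\Theta_0$ sends both to $-o$. Otherwise one of them is $\beta(v,y)$. By \eqref{eq:fibres} the other is $(\gamma(y')^{-1}(v,\sqrt{1-|v|^2}),y')$ with $|y-y'|\le2\rho$, and $\Theta_0$ sends it to $\kappa(v,y')$ whether or not $|(v,y')|\le\frac12$. Hence $\Theta_0$ maps every fibre to a set of diameter at most $4\pi\rho$.

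By the disc theorem \cite{Pa}, a diffeomorphism of the sphere carries $\beta$ to the hemisphere $w\mapsto\exp_o(\pi w)$. In these coordinates $\Theta_0$ replaces the polar angle $t$ by $\min(2t,\pi)$, so it is a uniform limit of homeomorphisms. For a homeomorphism $\Theta$ close enough to $\Theta_0$, the map $f'\circ(\Id\times\Theta^{-1})$ has fibres of diameter less than $13\rho$. A close smooth approximation over $Z$ is the required map $f$.
\end{proof}

\begin{corollary}[Atlases that learn the wrong bundle]\label{cor:wrong}
Let $Z$ and $\xi$ be as above, and fix an embedding of $Z$ in a Euclidean space. For all large $n$, the product $M=Z\times S^{l+n}\subset\R^{2d+1}$, where $d=\dim M$, has reach $\min(\tau(Z),1)$ and carries a compatible $(C_\xi/n)$-atlas for which $\TA$ is stably isomorphic to $TM\oplus\pr_Z^*\xi$.
\end{corollary}

\begin{proof}
The reach of a product is the smaller of the two reaches. We check the chart hypothesis of Proposition~\ref{prop:realise} with $\delta=C_\xi/n$. Let $x=(z,a)\in M$. For large $n$, independently of $z$, the set $Z\cap\bar B(z,4\delta)$ lies in an open disc $Z'\subset Z$. If $5\delta<2$, then $f(M\cap\bar B(x,4\delta))$ misses the smooth section $z'\mapsto f(z',-a)$ of $W|_{Z'}$. By stereographic projection, the complement of this section is diffeomorphic to $\R^d$.
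\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:novikov}(b) and~\ref{thm:main}(b)]
Apply Theorem~\ref{thm:construction} and Corollary~\ref{cor:wrong} to $Z=S^4$ and $\xi=\xi_0$, with $n=d-4-l$.
\end{proof}

\begin{remark}[Ferry's constant]
In this example $p_1(TW)$ is rationally non-zero, so $W$ is not homeomorphic to $S^4\times S^{d-4}$. The largest $\delta$ for which Ferry's theorem \cite{Fe} holds on $S^4\times S^{d-4}$ is therefore $O(1/d)$, although the curvature bounds and the injectivity radius do not depend on $d$.
\end{remark}

\begin{remark}[Diagnostics]
In the atlases of Corollary~\ref{cor:wrong}, the compatibility error, the cocycle loss and the latent differential error $\eta_{\mathrm{lat}}=\sup\|d(E_i\circ D_i)-I_d\|$ of \cite{PI} are all exactly zero, and the transition Jacobians are invertible. These diagnostics therefore cannot detect the failure.
\end{remark}

\subsection{The classes with a dimension-free threshold}

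\begin{corollary}[Dichotomy]\label{cor:dichotomy}
Let $c$ be a stable characteristic class of real vector bundles, with any constant coefficients. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There is $\theta\in(0,\frac16]$ such that $c(\TA)=c(TM)$ for all compatible $\eps$-atlases with $\eps\le\theta\,\tau(M)$, in all dimensions.
\item The same holds with $\theta=\frac16$.
\item The class $c$ agrees on any two bundles over a finite complex whose sphere bundles are stably fibre homotopy equivalent.
\end{enumerate}
\end{corollary}

\begin{proof}
Corollary~\ref{cor:spherical} gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is clear. Suppose that (iii) fails for bundles $\eta,\eta'$ over a finite connected complex $K$. Extend $\eta$ over a regular neighbourhood of $K$ in a Euclidean space, and let $Z$ be the double of its disc bundle, with corners smoothed. Then $Z$ retracts onto $K$, and $TZ|_K$ is stably isomorphic to $\eta$. Let $\xi$ be a bundle of large rank on $Z$ that represents the pull-back of $\eta'-\eta$. Its sphere bundle is fibre homotopy trivial. Corollary~\ref{cor:wrong} gives atlases with $\eps/\tau\to0$ for which $c(\TA)$ and $c(TM)$ restrict on $K$ to $c(\eta')$ and $c(\eta)$. So (i) fails.
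\end{proof}

\begin{remark}[Integral classes]\label{rem:integral}
Rational coefficients are necessary in Theorem~\ref{thm:main}(a). There are homeomorphisms of closed smooth manifolds that do not preserve the integral Pontryagin classes; see \cite[\S4.4]{KL}, following Milnor \cite{Mi}. Applying Proposition~\ref{prop:realise} to smooth approximations of such a homeomorphism gives compatible atlases on a fixed manifold with arbitrarily small error and wrong integral classes.
\end{remark}

\section{Conclusions and future work}\label{sec:conclusions}

For compatible atlases, the reconstruction error certifies characteristic classes in three different ways. Fibre homotopy invariants, including all Stiefel--Whitney classes, are correct once $\eps\le\tau/6$. Rational Pontryagin classes are guaranteed when $\eps$ is below a threshold of order $\tau/d$, and this order is optimal. No positive error bound guarantees the integral Pontryagin classes in general.

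Several questions remain. We have found the order of the threshold but not its best constant. We do not know whether fibres smaller than $c\tau/d$, for some absolute $c>0$, force a map to be homotopic to a homeomorphism. Our results concern the uniform error in the worst case, and they do not say whether gradient training can reach the atlases of Section~\ref{sec:sharp}.

\appendix

\section{Proofs of Section~\ref{sec:stability}}\label{app}

\subsection{Auxiliary lemmas}\label{app:aux}

\begin{lemma}[Increasing subsheaves]\label{lem:interval}
Let $S$ be a finite-dimensional constant sheaf on an open interval $(a,b)$, possibly unbounded. Let $\cS\subset S$ be a subsheaf whose stalks increase from left to right and equal $S$ near $b$. Then $R\Gamma_c(S/\cS)=0$.
\end{lemma}

\begin{proof}
Choose a basis adapted to the flag of stalks. Each basis vector lies in $\cS$ on a non-empty open final segment. So $S/\cS$ is a direct sum of constant sheaves on intervals $(a,t]$, and these have no compactly supported cohomology.
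\end{proof}

Fix a non-empty finite set $Q\subset\R^n$. A \emph{$Q$-space} $\alpha$ is a finite-dimensional real vector space $S$ with subspaces $\alpha(I)$, for $I\subset Q$, that increase with $I$ and satisfy $\alpha(\emptyset)=0$ and $\alpha(Q)=S$. Morphisms are linear maps that respect these subspaces, and a sequence is \emph{exact} if it is exact for every $I$. The \emph{dual} $\alpha^\vee$ is $S^*$ with the subspaces $\alpha^\vee(I)=\alpha(Q\setminus I)^\perp$. For $x\in Q$, let $\mathbf 1_x$ be the self-dual $Q$-space with $\mathbf 1_x(I)=\R$ if $x\in I$ and $\mathbf 1_x(I)=0$ otherwise.

Let $P\colon Y\to\R^n$ be a continuous map from a manifold, and let $s\in\R$. For $(y,u)\in Y\times\R^n$ put
\[
I_s^P(y,u)=\{x\in Q:\langle u,x-P(y)\rangle<s|u|\}.
\]
The inequalities are strict, so the spaces $\alpha(I^P_s(y,u))$ are the stalks of a subsheaf $\cS_s^P(\alpha)$ of the constant sheaf $S$ on $Y\times\R^n$. With $\pi\colon Y\times\R^n\to Y$ the projection, define
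\[
\Phi_s^P(\alpha)=R\pi_!\bigl(S/\cS^P_s(\alpha)\bigr)[n].
\]
We omit $P$ when it is the identity of $\R^n$. The following properties are immediate.
\begin{itemize}
\item The functor $\Phi_s^P$ takes short exact sequences to distinguished triangles, and $\Phi^P_s=P^{-1}\Phi_s$ by base change.
\item There is a natural map $S=R\pi_!S[n]\to\Phi_s^P(\alpha)$.
\item If $|P-P'|\le s'-s$ everywhere, then $I^P_s\subset I^{P'}_{s'}$. This gives \emph{continuation maps} $\Phi^P_s(\alpha)\to\Phi^{P'}_{s'}(\alpha)$, which are compatible with composition and with pull-back.
\end{itemize}

\begin{lemma}[Properties of $\Phi$]\label{lem:phi}
Let $\alpha$ be a $Q$-space with underlying space $S$.
\begin{enumerate}[label=(\alph*)]
\item The complex $\Phi_s(\alpha)$ is supported within distance $|s|$ of the convex hull of $Q$.
\item $R\Gamma(\R^n;\Phi_s(\alpha))\cong S$, placed in degree zero.
\item The complex $\Phi_0(\mathbf 1_x)$ is the skyscraper sheaf at $x$, and $\R\to\Phi_0(\mathbf 1_x)$ is restriction to $x$.
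\item The complex $\Phi_0(\alpha)$ is constructible, and $\D\Phi_0(\alpha)\cong\Phi_0(\alpha^\vee)$ naturally in $\alpha$. For $\alpha=\mathbf 1_x$, this is the standard self-duality of a skyscraper sheaf times a non-zero constant independent of $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $y$ is farther than $|s|$ from the convex hull, there is a unit vector $u_0$ with $\langle u_0,x-y\rangle<-|s|$ for all $x\in Q$. Along each line $u+tu_0$, the set $I_s(y,u+tu_0)$ then increases to $Q$. Integrating along these lines first, we see from Lemma~\ref{lem:interval} that the stalk of $\Phi_s(\alpha)$ at $y$ is zero.

(b) By (a), the left side is $R\Gamma_c(\R^n\times\R^n;S/\cS_s(\alpha))[n]$. We integrate over $y$ first. If $u\ne0$, then $I_s(y+tu,u)$ increases to $Q$, so the result is zero by Lemma~\ref{lem:interval}. If $u=0$, the sheaf is the constant sheaf $S$ on $\R^n$, and the result is $S[-n]$.

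(c) The sheaf $\R/\cS_0(\mathbf 1_x)$ is the constant sheaf on $\{\langle u,x-y\rangle\ge0\}$. For fixed $y\ne x$ this set is a closed half-space, which has no compactly supported cohomology. For $y=x$ it is $\R^n$.

(d) Constructibility holds because all the data are semialgebraic. Let $\Sigma=S^{n-1}$, and let $\varpi\colon\R^n\times\Sigma\to\R^n$ be the projection. Write $\cS$ and $\cS^\vee$ for the restrictions of $\cS_0(\alpha)$ and $\cS_0(\alpha^\vee)$ to $\R^n\times\Sigma$. The sheaf $\cS_0(\alpha)$ is zero where $u=0$ and constant along open rays in $u$. Its inclusion in $S$ therefore gives
\begin{equation}\label{eq:first}
\Phi_0(\alpha)\cong\cone\bigl(R\varpi_*\cS[n-1]\to S\bigr),
\end{equation}
where the map is inclusion followed by integration over $\Sigma$. Decomposing $S/\cS_0(\alpha)$ into its parts over $u\neq0$ and $u=0$ gives instead
\begin{equation}\label{eq:second}
\Phi_0(\alpha)\cong\cone\bigl(S\to R\varpi_*(S/\cS)\bigr)[n-1],
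\end{equation}
where the map is the unit $S\to R\varpi_*S$ followed by projection. Put $\D'=R\mathcal{H}om(-,\R)$. The map $\varpi$ is proper, and integration is dual to the unit. So \eqref{eq:first} yields
\begin{equation}\label{eq:third}
\D\Phi_0(\alpha)\cong\cone\bigl(S^*\to R\varpi_*\D'\cS\bigr)[n-1].
\end{equation}

We compute the stalk of $\D'\cS$ at $(y_0,u_0)$. Write $\R^n\times\Sigma\cong T\Sigma\times\R$, with last coordinate $t=\langle u,y\rangle$. Then $I_0(y,u)=\{x:\langle u,x\rangle<t\}$, which increases with $t$. Let $t_0=\langle u_0,y_0\rangle$ and
\[
\bar I=\{x\in Q:\langle u_0,x\rangle\le t_0\}=Q\setminus I_0(y_0,-u_0).
\]
Consider a neighbourhood $U=U'\times(t_0-\eta,t_0+\eta)$, where $\eta$ is small and $U'\subset T\Sigma$ is a ball that is small in terms of $\eta$. On $U$ we have $I_0\subset\bar I$, with equality where $t>t_0+\eta/2$. By Lemma~\ref{lem:interval}, the inclusion of $\cS|_U$ in the constant sheaf $\alpha(\bar I)$ induces an isomorphism on $R\Gamma_c(U;-)$. Such sets $U$ form a neighbourhood basis. By Verdier duality, the stalk of $\D'\cS$ is therefore $\alpha(\bar I)^*$ in degree zero, and $S^*\to\D'\cS$ is the restriction map on stalks.

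This map is onto, with kernel $\alpha(\bar I)^\perp=\alpha^\vee(I_0(y_0,-u_0))$. Hence $\D'\cS$, as a quotient of $S^*$, is the pull-back of $S^*/\cS^\vee$ under $u\mapsto-u$. Substitute this in \eqref{eq:third} and compare with \eqref{eq:second} for $\alpha^\vee$. This gives the isomorphism. Every step is natural in $\alpha$ and commutes with translations of $\R^n$, which proves the last assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:signature}}\label{app:proof}

Write $\sigma=\langle F_0^*L(TX),[Z]\rangle$ and $X_0=Z\times B(r)$, and let $\pr(z,v)=v$. Cohomology has real coefficients. By Lemma~\ref{lem:decoder} there is a smooth map $P\colon X\to\R^n$ with
\begin{equation}\label{eq:close}
|P\circ F-\pr|<\delta .
\end{equation}

\paragraph{Step 0: Degree and properness.}
The connected set $F(Z\times B(r-\delta))$ misses $F(Z\times\partial B(r))$. Let $\Omega$ be the component of $X\setminus F(Z\times\partial B(r))$ that contains it. The map $F\colon F^{-1}(\Omega)\to\Omega$ is proper, and its domain is an oriented manifold. So the signed number of preimages of a regular value, relative to a local orientation, is $\pm e$ for a constant $e\ge0$. If $\Omega$ is not orientable, then $e=0$.

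Let $B'=B(r-2\delta)$, and take a regular value in $Z\times B'$ of the map $(q,P)\circ F$. By \eqref{eq:close}, its preimages lie in $Z\times B(r-\delta)$ and have signed count $1$. Grouping them by their images under $F$ shows that $e$ divides $1$. Thus $\Omega$ can be oriented so that $F$ has degree one over it. In particular, $\Omega$ lies in the image of $F$.

Put $X'=\Omega\cap P^{-1}(B')$ and $X_0'=F^{-1}(X')$. By \eqref{eq:close}, $X_0'=(PF)^{-1}(B')$, so $PF\colon X_0'\to B'$ is proper. The map $F\colon X_0'\to X'$ is proper, onto and of degree one. Hence $P\colon X'\to B'$ is proper.

Let $x\in B'$ be a regular value of $P|_{X'}$ and of $PF$. Then $X_x=X'\cap P^{-1}(x)$ is a closed oriented $4k$-manifold with trivial normal bundle. The manifold $(PF)^{-1}(x)$ maps to it with degree one, and is homologous in $X_0$ to $Z\times\{0\}$ by \eqref{eq:close}. So $[X_x]=F_{0*}[Z]$ in $H_{4k}(X)$. It follows that
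\begin{equation}\label{eq:fibre}
\sig(X_x)=\sigma\qquad\text{and}\qquad\deg(q\colon X_x\to Z)=1 .
\end{equation}

\paragraph{Step 1: The cube and the Clifford operator.}
Let $S=\Lambda^*\R^n$, with its orthonormal basis $e_J$, $J\subset\{1,\dots,n\}$. Let $Q$ consist of the points
\[
x_J=x_*+\delta\sqrt n\,(\pm1,\dots,\pm1),
\]
where the $i$-th sign is positive exactly when $i\in J$. Since $r>(n+4)\delta$, we can take the centre $x_*$ so close to the origin that $|x_*|+(n+2)\delta<r-2\delta$. By Lemma~\ref{lem:phi}(a), every $\Phi_s(\alpha)$ with $|s|\le2\delta$ then has compact support in $B'$.

Let $\epsilon_i$ be exterior multiplication by the $i$-th basis vector of $\R^n$, let $\iota_i$ be its adjoint, and put $c=\sum_i(\epsilon_i+\iota_i)$. Then $c$ is symmetric, and
\begin{equation}\label{eq:clifford}
c^2=n,\qquad c\,\iota_i+\iota_i\,c=c\,\epsilon_i+\epsilon_i\,c=1 .
\end{equation}
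Define four $Q$-spaces with underlying space $S$ by
\[
\lambda(I)=\operatorname{span}\{e_J:x_J\in I\},\quad\lambda'(I)=c\,\lambda(I),\quad\nu(I)=\lambda(I)\cap\lambda'(I),\quad\mu(I)=\lambda(I)+\lambda'(I).
\]
There is an exact sequence
\begin{equation}\label{eq:exact}
0\to\nu\to\lambda\oplus\lambda'\to\mu\to0 .
\end{equation}
Identify $S^*$ with $S$. We have $\lambda=\bigoplus_{x\in Q}\mathbf 1_x$, and $c/\sqrt n$ is orthogonal. So $\lambda$ and $\lambda'$ are self-dual, and $\nu^\vee=\mu$. The inclusions $\mathsf i\colon\nu\to\lambda$ and $\mathsf j\colon\lambda\to\mu$ are dual to each other.

Changing $x_*$ translates all the complexes $\Phi_0$. By Sard's theorem we may therefore choose $x_*$ so that the points of $Q$ are regular values as in Step~0, and $P|_{X'}$ is transverse to a Whitney stratification for which these four complexes are constructible.

\paragraph{Step 2: A gap of size $2\delta$.}
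We claim that
\begin{equation}\label{eq:gap}
\cS_0(\nu)\subset\cS_{-2\delta}(\mu).
\end{equation}
Both stalks are zero where $u=0$. Let $u\neq0$, and write $I=I_0(y,u)$ and $I'=I_{-2\delta}(y,u)$. Choose $i$ with $|u_i|\ge|u|/\sqrt n$. Put $\theta=\iota_i$ if $u_i>0$, and $\theta=\epsilon_i$ if $u_i<0$. Each $\theta e_J$ is either zero or $\pm e_{J'}$, where
\[
\langle u,x_{J'}\rangle=\langle u,x_J\rangle-2\delta\sqrt n\,|u_i|\le\langle u,x_J\rangle-2\delta|u| .
\]
Hence $\theta\lambda(I)\subset\lambda(I')$. If $v\in\nu(I)$, then both $v$ and $cv$ lie in $\lambda(I)$, because $c^2=n$. By \eqref{eq:clifford},
\[
v=c(\theta v)+\theta(cv)\in\lambda'(I')+\lambda(I')=\mu(I').
\]
This proves \eqref{eq:gap}. Consequently $\Phi_0(\mathsf{ji})\colon\Phi_0(\nu)\to\Phi_0(\mu)$ factors through the continuation map $\Phi_{-2\delta}(\mu)\to\Phi_0(\mu)$.

\paragraph{Step 3: A subspace that contains its orthogonal complement.}
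For each of our four $Q$-spaces put $H(\alpha)=H^{2k}(X';\Phi_0^P(\alpha))$. The coefficients have compact support, because $P\colon X'\to B'$ is proper. Lemma~\ref{lem:phi}(d), fact (S1) and Verdier duality give natural isomorphisms $H(\alpha^\vee)\cong H(\alpha)^*$. By Lemma~\ref{lem:phi}(c),
\[
H(\lambda)=\bigoplus_{x\in Q}H^{2k}(X_x).
\]
After all these isomorphisms are rescaled by one non-zero constant, the pairing on $H(\lambda)$ is the orthogonal sum of the intersection forms. By \eqref{eq:fibre}, its signature is $2^n\sigma$.

Let $K\subset H(\lambda)$ be the image of $H(\mathsf i)$. Since $H(\mathsf j)$ is the transpose of $H(\mathsf i)$, we have $K^\perp=\ker H(\mathsf j)$. If $b\in\ker H(\mathsf j)$, then $(b,0)\in H(\lambda)\oplus H(\lambda')$ maps to zero in $H(\mu)$. By the long exact sequence of \eqref{eq:exact} it comes from $H(\nu)$, so $b\in K$. Thus $K^\perp\subset K$. Passing from a non-degenerate form to $K/K^\perp$ removes only a hyperbolic summand, so
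\begin{equation}\label{eq:reduced}
\sig(K/K^\perp)=2^n\sigma,\qquad\dim(K/K^\perp)=\operatorname{rank}H(\mathsf{ji}).
\end{equation}

\paragraph{Step 4: The rank bound.}
By Step~2, $H(\mathsf{ji})$ factors through the continuation map
\[
t\colon H^{2k}\bigl(X';\Phi^P_{-2\delta}(\mu)\bigr)\to H^{2k}\bigl(X';\Phi^P_0(\mu)\bigr).
\]
By (S2), $t$ has the same rank as $F^*\circ t$. The complexes $\Phi^{PF}_{-2\delta}(\mu)$ and $\Phi^{PF}_0(\mu)$ on $X_0$ have compact support in $X_0'$, so their cohomology may be computed on either space. Pull-back commutes with continuation. By \eqref{eq:close}, $F^*\circ t$ is therefore $F^*$ followed by the two continuation maps
\[
H^{2k}\bigl(X_0;\Phi^{PF}_{-2\delta}(\mu)\bigr)\to H^{2k}\bigl(X_0;\Phi^{\pr}_{-\delta}(\mu)\bigr)\to H^{2k}\bigl(X_0;\Phi^{PF}_{0}(\mu)\bigr).
\]
By the K\"unneth formula and Lemma~\ref{lem:phi}(b), the middle group is $H^{2k}(Z)\otimes S$. Hence
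\begin{equation}\label{eq:rank}
\dim(K/K^\perp)\le2^n\dim H^{2k}(Z).
\end{equation}

\paragraph{Step 5: Conclusion.}
The natural map $S\to\Phi^P_0(\lambda)$ factors through $\Phi^P_0(\nu)$, because $\mathsf i$ is the identity on $S$. By Lemma~\ref{lem:phi}(c), it sends $a\otimes e_J\in H^{2k}(X')\otimes S$ to the restriction of $a$ to $X_{x_J}$. So $K$ contains
\[
K_0=\bigoplus_{x\in Q}(q|_{X_x})^*H^{2k}(Z).
\]
By \eqref{eq:fibre}, $K_0$ is isometric to $2^n$ copies of the intersection form of $Z$. It is non-degenerate, so it embeds isometrically in $K/K^\perp$. By \eqref{eq:rank} this embedding is onto. Now \eqref{eq:reduced} gives $2^n\sigma=2^n\sig(Z)$, which proves the theorem. \qed

\end{document}
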